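# A Sharp Separation Threshold for Mixtures of Top-$k$ Mallows Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Chierichetti, Dasgupta, Haddadan, Kumar, and Lattanzi showed that a mixture of top-$k$ Mallows models over $n$ elements can be learned when its centers differ pairwise in order $\sqrt{k\log n}$ elements. We determine how far this separation can be lowered. Fix the decay $\beta$ and the penalty $p$, let $L=\frac{\ln n}{2\beta(1+p)}+O(1)$, and let $2L\le k\le n/5$. For uniform mixtures whose number $t$ of components is unbounded and at most polynomial in $n$, the value $L$ is a sharp threshold. At separation $L$, $\tilde\Theta(t\,n^{1/(2+2p)})$ samples are necessary and sufficient, while at separation $(1-\epsilon)L$ no polynomial number suffices. For $t=n^{\Theta(1)}$ we also find the exact exponent throughout the transition: separation $L-x\sqrt{\ln n}$ costs $t\,n^{1/(2+2p)+\beta(1+p)x^2+o(1)}$ samples. The hard mixtures are built from Reed–Solomon codes.

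## 1 Introduction

A collection of top-$k$ lists often comes from several populations, each with its own favorites. Recovering those favorites should become easier as the populations become more different, and it is natural to ask how different they must be.

Chierichetti et al. [2] introduced a model in which this question is precise. It has a center list over $n$ elements, a decay parameter $\beta$, and a penalty parameter $p$. They showed that, for fixed $\beta$, one center can be reconstructed from $O(n\log n)$ samples. For $\beta\le1$, they also reconstructed a uniform mixture of $t$ centers from $O(nt\log(nt))$ samples, provided that any two centers differ in more than $4\sqrt{3k\ln n/\beta}$ elements. They proved no sample lower bounds and left better sample complexity as a direction for future work.

**Our contributions.** We fix $\beta>0$ and $p\ge0$ and write $a=\beta(1+p)$. A typical sample replaces about $L=\frac{\ln n}{2a}+O(1)$ elements at the bottom of its center by random ones. We show that this quantity governs reconstruction whenever $2L\le k\le n/5$. Let $m^*(t,\Delta)$ be the number of samples needed to recover $t$ centers that differ pairwise in at least $\Delta\le k/2$ elements.

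First, we locate the threshold (Corollary 15). Let $t\le n^{O(1)}$. If $\Delta\ge L-O(1)$, then $m^*$ equals $t\,n^{1/(2+2p)}$ up to a factor $O(\log n)$. In particular, this settles the exponent for a single center. If instead $\Delta\le(1-\epsilon)L$ and $t\to\infty$, however slowly, then $m^*=n^{\omega(1)}$.

Second, we find the price of falling short of the threshold (Theorem 14). With $s=\max(L-\Delta,0)$,

$$m^*(t,\Delta)=t\cdot n^{\frac1{2+2p}+o(1)}\cdot e^{(1+o(1))\,a s^2},$$

provided that $\Delta\ge5\sqrt{\ln(nt)/a}$, $t\ge(\ln n)^{(5+2p)s}$, and $\ln t=o(\ln^{3/2}n)$. The transition therefore has width of order $\sqrt{\log n}$. The upper bound comes from an algorithm whose running time is polynomial in $n$ and the number of samples.

For comparison, two centers can satisfy the condition of [2] only if $k>48\ln n/\beta$. That condition then asks for a separation of at least $(96(1+p)-o(1))L$, and the requirement grows with $k$. To leading order, the true threshold does not depend on $k$.

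Our results have limits. The parameters $\beta$ and $p$ are fixed, known, and shared by all components. Below the threshold, our bounds need not match when $t$ is small. We give no upper bound for $\Delta<5\sqrt{\ln(nt)/a}$.

**Related work.** The closest work is [2], whose model uses a distance studied by Fagin, Kumar, and Sivakumar [5]. Our Lemma 1 refines the partition into equiprobable lists that [2] uses for sampling, and the last step of our algorithm adapts their pairwise comparisons. Haddadan and Ahmadian [6] use a related decomposition to sample from a weighted version of the model, and they learn a single center from actively chosen assortments. Collas and Irurozki [4] study mixtures of truncated Mallows permutations with a common center.

Mixtures of Mallows models on full permutations are studied in [1, 3, 7, 8]. Liu and Moitra [7] and Mao and Wu [8] obtain lower bounds from mixtures that agree on low-order statistics, in a local query model and in a high-noise regime, respectively. For Gaussians, Regev and Vijayaraghavan [10] match moments to show that polynomial sample complexity requires separation of order $\sqrt{\log t}$, and they show that this order suffices. We ask their question for top-$k$ lists and also match low-order statistics. To do so while keeping the centers far apart, we use the independence property of Reed–Solomon codes that underlies secret sharing [9, 11].

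## 2 Preliminaries

A *top-$k$ list* $\tau$ is a sequence $\tau(1),\dots,\tau(k)$ of distinct elements of $[n]$. In set operations it stands for the set of these elements. We write $x>_\tau y$ if $x\in\tau$ and $y$ either appears later in $\tau$ or is absent from it.

The distance $K^{(p)}(\sigma,\tau)$ is a sum over the unordered pairs in $\sigma\cup\tau$. A pair costs $1$ if the two lists order it oppositely, $p$ if one list orders it and the other contains neither element, and $0$ otherwise. With $q=e^{-\beta}$, the *top-$k$ Mallows model* with center $\sigma$ is

$$\Pr\nolimits_\sigma[\tau]\propto q^{K^{(p)}(\sigma,\tau)}.$$

For a family $F$ of lists, $\mathcal M_F$ is the uniform mixture of the models centered at its members. For an integer $\Delta\ge1$, the family is *$\Delta$-separated* if $|\sigma\setminus\sigma'|\ge\Delta$ for all distinct $\sigma,\sigma'\in F$.

Let $m^*(t,\Delta)$ be the least $m$ for which some algorithm, given the parameters and $m$ samples from $\mathcal M_F$, outputs $F$ with probability at least $2/3$ for every $\Delta$-separated $F$ of size $t$. It is nonincreasing in $\Delta$.

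Let $N=n-k$ and $a=\beta(1+p)$, and define $L$ and $s$ by

$$e^{2aL}=N(1-q)q^{-p},\qquad s=\max(L-\Delta,0).$$

**Standing assumptions.** Throughout, $\beta>0$ and $p\ge0$ are fixed, $n$ is sufficiently large, $2L\le k\le n/5$, and $\ln t=o(\ln^2n)$. Implied constants may depend on $\beta$ and $p$. Note that

$$e^{2aL}=\Theta(n),\qquad q^{-L}=\Theta\big(n^{1/(2+2p)}\big).$$

The proofs appear in the supplementary material at the end.

## 3 Structure of a sample

Fix a center $\sigma$ and a list $\tau$. Call the elements of $\sigma\cap\tau$ *kept*, those of $\sigma\setminus\tau$ *lost*, and those of $\tau\setminus\sigma$ *intruders*. Let $J$ be the number of intruders, and let $\pi_j=\Pr_\sigma[J=j]$.

A list with $J=j$ is specified by four free choices:

- the $j$-set $A\subseteq[k]$ of positions in $\sigma$ of the lost elements;
- the $j$-set $P\subseteq[k]$ of positions in $\tau$ of the intruders;
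- the order $\rho$ in $\tau$ of the kept elements;
- the sequence of $j$ distinct intruders.

For $S\subseteq[k]$, let $\operatorname{inv}(S)$ count the pairs $i<i'$ with $i\in S$ and $i'\in[k]\setminus S$. Let $\operatorname{inv}(\rho)$ count the inversions of $\rho$ relative to $\sigma$.

**Lemma 1.** *If $J=j$, then*
$$K^{(p)}(\sigma,\tau)=j^2+pj(j-1)+\operatorname{inv}(A)+\operatorname{inv}(P)+\operatorname{inv}(\rho).$$
*Hence, given $J=j$, the four choices are independent. The first three have probabilities proportional to $q^{\operatorname{inv}}$, and the last is uniform.*

It follows that $J$ has Gaussian tails around $L$.

**Lemma 2.** *We have $\pi_j=O(e^{-a(j-L)^2})$ for all $j$, and $\pi_j=\Theta(e^{-a(j-L)^2})$ for $0\le j\le L$. Moreover, $\pi_{j+1}/\pi_j=O((N-j)e^{-2aj})$ for $0\le j<k$.*

Next we bound how much a sample reveals about the bottom of its center.

**Lemma 3.** *Fix $h\in[k]$ and $W\subseteq[n]$. Let $D$ be the number of lost elements among the last $h$ positions of $\sigma$, and let $Y$ be the number of intruders in $W$. For integers $y\ge0$ and $0\le i\le\min(j,h)$, we have $\Pr_\sigma[Y\ge y\mid J=j]\le(j|W|/N)^y$ and*
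$$\Pr\nolimits_\sigma[J=j,\ D=i,\ Y\ge y]=O\Big(\pi_j\,q^{(j-i)(h-i)}\,(j|W|/N)^y\Big).$$
*If we also require $\sigma(k)\in\tau$, the last bound gains a factor $q^i$.*

Finally, we need the exchange inequality behind [2, Lemma 7].

**Lemma 4.** *Suppose $x>_\sigma y$ and $y>_\tau x$. Let $\tau'$ be $\tau$ with the labels $x$ and $y$ exchanged. Then $\Pr_\sigma[\tau]\le q\Pr_\sigma[\tau']$.*

## 4 Lower bounds

Each lower bound uses two mixtures that assign exactly the same probability to every list outside a rare event. The next lemma turns such a pair into a bound for any larger number of components.

**Lemma 5.** *Let $\Delta\le k/2$, and let $F\ne F'$ be $\Delta$-separated families of size $t_0\le t$. If $\mathcal M_F(\tau)=\mathcal M_{F'}(\tau)$ for every $\tau$ outside an event $E$, then*
$$m^*(t,\Delta)\ge\frac{t}{3\,t_0\,\mathcal M_F(E)}.$$

### 4.1 Hiding one element

The last element of a center appears with probability $O(q^L)$. Replacing it gives a bound that holds even for large separation.

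**Theorem 6.** *For all $\Delta\le k/2$, we have $m^*(t,\Delta)=\Omega(t\,n^{1/(2+2p)})$.*

### 4.2 Hiding a code

Below the threshold, we write a codeword into the bottom of each center. The distance of the code separates the centers. Its independence property ensures that a sample showing few symbols does not reveal which coset of the code was used.

**Definition 1** (Coded centers). *Take integers $1\le r<\ell$ and $b\ge1$ with $b\ell\le k$ and $b\ell=O(L)$, and a prime $Q\in[\ell,2\ell]$. Choose pairwise disjoint sequences of distinct elements of $[n]$: one sequence $U$ of length $k-b\ell$, and a sequence $V_{i,z}$ of length $b$ for each $i\in[\ell]$ and $z\in\mathbb F_Q$. For $c\in\mathbb F_Q^\ell$, let $\sigma_c$ be the concatenation*
$$\sigma_c=U\,V_{1,c_1}\cdots V_{\ell,c_\ell}.$$
*Let $\mathcal C\subseteq\mathbb F_Q^\ell$ consist of the evaluations of all polynomials of degree less than $r$ at $\ell$ fixed distinct points. For $v\in\mathbb F_Q^\ell$, let $F_v=\{\sigma_c:c\in v+\mathcal C\}$. A list* touches block $i$ *if it contains an element of $V_{i,z}$ for some $z$.*

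The construction uses $k+O(L^2)\le n$ elements.

**Lemma 7.** *Each $F_v$ has $Q^r$ members and is $b(\ell-r+1)$-separated. Moreover, $\mathcal M_{F_0}(\tau)=\mathcal M_{F_v}(\tau)$ if $\tau$ touches at most $r$ blocks, or if $v$ vanishes on every block that $\tau$ touches.*

We now choose $r$ so that touching more than $r$ blocks is about as unlikely as having at most $\Delta$ intruders. Two other routes must be controlled. A sample may keep bottom elements by losing higher ones, and an intruder may touch a block by chance.

**Lemma 8.** *Let $5\sqrt{\ln n/a}\le\Delta\le L-1$. Take*
$$b=1,\qquad r=\min\big(\lceil(3+2p)s\rceil,\ k-\Delta+1\big),\qquad \ell=\Delta+r-1.$$
*Let $E_1$ be the event that more than $r$ blocks are touched, and $E_2$ the event that in addition block $\ell$ is touched. Then, for every $c$,*
$$\Pr\nolimits_{\sigma_c}[E_1]=O\big(L^3e^{-as^2}\big),\qquad \Pr\nolimits_{\sigma_c}[E_2]=O\big(L^3e^{-as^2}q^\Delta\big).$$

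This gives the main lower bound. Its second part shows that even locating one center roughly is hard.

**Theorem 9.** *Let $5\sqrt{\ln n/a}\le\Delta\le L-1$. There is a $t_0\le(\ln n)^{(5+2p)s}$ such that:*

*(i) For all $t\ge t_0$, we have $m^*(t,\Delta)=\Omega\big(\frac{t}{t_0L^3}\,e^{\beta\Delta+as^2}\big)$.*

*(ii) Suppose that, for every $\Delta$-separated $F$ of size $t_0$, an algorithm outputs with probability at least $2/3$ a list $\omega$ satisfying $|\omega\setminus\sigma|<(\Delta-1)/2$ for some $\sigma\in F$. Then it uses $\Omega(e^{as^2}/L^3)$ samples.*

With a few wide blocks, a constant number of components already forces any prescribed exponent.

**Theorem 10.** *Fix $\epsilon\in(0,1)$ and an integer $r\ge1$. If $\Delta\le(1-\epsilon)L$ and $t\ge(10r/\epsilon)^r$, then $m^*(t,\Delta)\ge n^{\epsilon r/(8+8p)}$ for all large $n$.*

## 5 Reconstruction

We now match Theorem 9. The algorithm of [2] clusters every sample. Ours uses only those samples in which a long prefix of the center has survived as a set.

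### 5.1 Learning the heads

Assume $\Delta\ge5\sqrt{\ln(nt)/a}$, and set

$$\mu=\min(\Delta,L),\qquad d=\Big\lceil\frac{4\ln(nt)}{a\mu}\Big\rceil,\qquad u=\min(\lfloor L\rfloor,\ \Delta-2d).$$

Since $\ln t=o(\ln^2n)$, we also have $\mu\ge5\sqrt{\ln(nt)/a}$. Thus $d\le4\mu/25+1$, while $d\ge4\ln n/(aL)=8-o(1)$. Consequently,

$$2\le d\le\mu/4,\qquad \mu/2\le u\le L,\qquad e^{-aud}\le(nt)^{-2}.\tag{1}$$

The *head* $H(\tau)$ is the set of the first $k-u$ elements of $\tau$. For a $(k-u)$-set $B$, let $f_\sigma(B)=\Pr_\sigma[H(\tau)=B]$. Two such sets are *neighbors* if they differ by replacing one element. We say $B$ is *near* $\sigma$ if $|B\setminus\sigma|<d$. For a sufficiently small constant $c_0>0$, put

$$\varphi=c_0\,e^{-a(L-u)^2},\qquad \psi=q^u e^{-a(L-u+1)^2}.$$

**Lemma 11.** *For every center $\sigma$:*

*(i) $f_\sigma(H(\sigma))\ge\varphi$.*

*(ii) For each $x\in\sigma$, we have $\Pr_\sigma[H(\tau)=H(\sigma),\ x\in\tau]=\Omega(\psi)$.*

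*(iii) If $B'$ is obtained from $B$ by replacing an element of $B\setminus H(\sigma)$ with an element of $H(\sigma)\setminus B$, then $f_\sigma(B)\le qf_\sigma(B')$.*

*(iv) If $B$ is not near $\sigma$, then $f_\sigma(B)=O(\varphi/(nt)^2)$.*

These properties identify the heads of the centers as the frequent local maxima of the head distribution. Draw $m=\lceil Ct\ln(nt)/\psi\rceil$ samples, where $C$ is a large constant, and let $\hat f(B)$ be the fraction with head $B$. Call $B$ a *peak* if $\hat f(B)\ge\varphi/(2t)$ and $\hat f(B)>\hat f(B')$ for every neighbor $B'$.

**Lemma 12.** *Let $F$ be $\Delta$-separated of size $t$. The sets $H(\sigma)$, $\sigma\in F$, are distinct. With probability $1-\exp(-n^{\Omega(1)})$, they are exactly the peaks.*

### 5.2 Learning the centers

Draw $m$ fresh samples. For each peak $B$, consider only those with head $B$. Say that $x$ *beats* $y$ if more of them have $x>_\tau y$ than $y>_\tau x$. Output the $k$ elements with the most wins, in decreasing order of wins.

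**Theorem 13.** *If $\Delta\ge5\sqrt{\ln(nt)/a}$, this algorithm recovers any $\Delta$-separated family of $t$ centers with probability $1-o(n^{-3})$. It uses*
$$O\Big(t\,\ln(nt)\;n^{1/(2+2p)}\;e^{a(s+2d+1)^2}\Big)$$
*samples, and time polynomial in $n$ and the number of samples.*

### 5.3 The threshold

Combining Theorems 6, 9, and 13 gives the trade-off between separation and samples.

**Theorem 14.** *Suppose $5\sqrt{\ln(nt)/a}\le\Delta\le k/2$, $t\ge(\ln n)^{(5+2p)s}$, and $\ln t=o(\ln^{3/2}n)$. Then*
$$\ln m^*(t,\Delta)=\ln t+\frac{\ln n}{2+2p}+as^2+o(\ln n+s^2).$$

For example, let $t=n^{\Theta(1)}$ and $\Delta=\lfloor L-x\sqrt{\ln n}\rfloor$ with $x\ge0$ fixed. Then $m^*=t\,n^{1/(2+2p)+ax^2+o(1)}$. If instead $\Delta=\lfloor\alpha L\rfloor$ with $\alpha\in(0,1)$ fixed, and $t$ is in the stated range, then $\ln m^*\sim(1-\alpha)^2\ln^2n/(4a)$.

**Corollary 15.** *Let $t\le n^{O(1)}$ and $\Delta\le k/2$.*

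*(i) If $\Delta\ge L-O(1)$ or $t=1$, then $m^*(t,\Delta)$ is $\Omega(t\,n^{1/(2+2p)})$ and $O(t\,n^{1/(2+2p)}\ln n)$.*

*(ii) If $t\to\infty$ and $\Delta\le(1-\epsilon)L$ for a fixed $\epsilon>0$, then $m^*(t,\Delta)=n^{\omega(1)}$.*

*(iii) If $t=n^{\Theta(1)}$, then $m^*(t,\Delta)\le n^{O(1)}$ if and only if $s=O(\sqrt{\ln n})$.*

## 6 Conclusions

In the regime studied here, the separation needed to learn a mixture from polynomially many samples is, to leading order, the number of elements that a typical sample loses. Below it, the extra cost is essentially the waiting time for a sample that loses fewer than $\Delta$ elements, provided there are enough components. It remains open to find the exact trade-off for small $t$ and to treat decay parameters that vanish with $n$ or differ between components.

# Supplementary material

## A Proofs for Section 3

We use two classical identities [12, Chapter 1]:

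$$G(k,j):=\sum_{S\subseteq[k],\,|S|=j}q^{\operatorname{inv}(S)}=\prod_{i=1}^j\frac{1-q^{k-j+i}}{1-q^i},\qquad Z_h:=\sum_{\rho\in S_h}q^{\operatorname{inv}(\rho)}=\prod_{i=1}^h\frac{1-q^i}{1-q}.$$

With the constant $\gamma=\prod_{i\ge1}(1-q^i)>0$, for $0\le j\le k$ they give

$$1\le G(k,j)\le1/\gamma,\qquad \gamma\le(1-q)^hZ_h\le1.\tag{2}$$

### A.1 Proof of Lemma 1

*Proof.* We classify the pairs in $\sigma\cup\tau$.

- Each of the $j^2$ lost–intruder pairs costs $1$.
- Each of the $2\binom j2$ lost–lost and intruder–intruder pairs costs $p$.
- A lost–kept pair costs $1$ exactly when the lost element comes first in $\sigma$. These contribute $\operatorname{inv}(A)$.
- An intruder–kept pair costs $1$ exactly when the intruder comes first in $\tau$. These contribute $\operatorname{inv}(P)$.
- The kept–kept pairs contribute $\operatorname{inv}(\rho)$.

Given $j$, the weight of a list therefore factors over the four choices. $\square$

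### A.2 Proof of Lemma 2

*Proof.* Write $(N)_j=N(N-1)\cdots(N-j+1)$. By Lemma 1, $\pi_j$ is proportional to $(N)_j\,q^{j^2+pj(j-1)}G(k,j)^2Z_{k-j}$. By (2), this weight is within constant factors of

$$(1-q)^{-k}(N)_j\big((1-q)q^{-p}\big)^je^{-aj^2}=(1-q)^{-k}e^{aL^2}\cdot\frac{(N)_j}{N^j}\,e^{-a(j-L)^2}.$$

The left side gives the bound on $\pi_{j+1}/\pi_j$. On the right side, $(N)_j/N^j$ is always at most $1$, and it is at least $1-j^2/N\ge1/2$ for $j\le L$. Hence $\sum_j\frac{(N)_j}{N^j}e^{-a(j-L)^2}=\Theta(1)$, with the term $j=\lfloor L\rfloor$ giving the lower bound. Normalizing proves the other two claims. $\square$

### A.3 Proof of Lemma 3

*Proof.* Condition on $J=j$. Any $y$ given entries of the intruder sequence all lie in $W$ with probability at most $(|W|/N)^y$. A union bound gives the first claim.

If $D=i$, then $A$ has $j-i$ members among the first $k-h$ positions and $h-i$ non-members among the last $h$. These form $(j-i)(h-i)$ inversions. Summing over each part separately,

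$$\Pr[D=i\mid J=j]=q^{(j-i)(h-i)}\,\frac{G(k-h,j-i)\,G(h,i)}{G(k,j)}\le\gamma^{-2}q^{(j-i)(h-i)},$$

where $G$ is zero outside its range. If we also require $k\notin A$, then $G(h,i)$ is replaced by $q^iG(h-1,i)$. Finally, $A$ and $Y$ are independent given $J$. $\square$

### A.4 Proof of Lemma 4

*Proof.* The distance equals $pJ(J-1)$ plus the number of oppositely ordered pairs in $[n]$. The exchange does not increase $J$, because it either preserves the set $\tau$ or replaces $y$ by $x\in\sigma$. It also corrects the pair $\{x,y\}$.

For any third element $z$, the number of oppositely ordered pairs among $\{x,z\}$ and $\{y,z\}$ decreases by

$$\big([z>_\sigma y]-[z>_\sigma x]\big)\big([y>_\tau z]-[x>_\tau z]\big)+\big([x>_\sigma z]-[y>_\sigma z]\big)\big([z>_\tau x]-[z>_\tau y]\big),$$

where brackets denote indicators. All four factors are nonnegative by transitivity. So the distance drops by at least $1$. $\square$

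## B Proofs for Section 4

We will use the following symmetry. If a relabeling of $[n]$ maps $\sigma$ to $\sigma'$ and fixes every element of $\tau$, then $\Pr_\sigma[\tau]=\Pr_{\sigma'}[\tau]$.

### B.1 Proof of Lemma 5

*Proof.* A uniformly random $k$-set shares at least $k/2$ elements with a given $k$-set with probability at most $2^k(k/n)^{k/2}=(4k/n)^{k/2}$. This is at most $(4/\sqrt n)^L$ if $k\le\sqrt n$, and at most $(4/5)^{\sqrt n/2}$ otherwise. In both cases it is $\exp(-\Omega(\ln^2n))<1/(2t)$.

We can therefore choose $t-t_0$ further lists, one at a time, each differing in at least $\Delta$ elements from every member of $F\cup F'$ and from all earlier choices. Adding them to both families gives two distinct $\Delta$-separated families of size $t$.

Since $\mathcal M_F$ and $\mathcal M_{F'}$ agree outside $E$, their total variation distance is at most $\mathcal M_F(E)$. The enlarged mixtures are at distance at most $(t_0/t)\mathcal M_F(E)$, and their $m$-fold products are at distance at most $m$ times this. An algorithm that succeeds on both with probability $2/3$ requires the last distance to be at least $1/3$. $\square$

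### B.2 Proof of Theorem 6

*Proof.* Obtain $\sigma'$ from any list $\sigma$ by replacing $\sigma(k)$ with some $z\notin\sigma$. By symmetry, the two models agree outside the event $E$ that $\tau$ contains $\sigma(k)$ or $z$. Lemma 2 and Lemma 3 with $h=k$ give

$$\Pr\nolimits_\sigma[\sigma(k)\in\tau]=O\Big(\sum_je^{-a(j-L)^2}q^j\Big)=O(q^L).$$

Also $\Pr_\sigma[z\in\tau]=\mathbf E[J]/N=O(L/N)=O(q^L)$. Apply Lemma 5 with $t_0=1$. $\square$

### B.3 Proof of Lemma 7

*Proof.* Distinct polynomials of degree less than $r$ agree on at most $r-1$ points. Also, $|\sigma_c\setminus\sigma_{c'}|$ is $b$ times the Hamming distance between $c$ and $c'$. This proves the first claim.

Let $S$ be the set of blocks touched by $\tau$. If $c$ and $c'$ agree on $S$, exchange $V_{i,c_i}$ with $V_{i,c'_i}$ for all $i\notin S$. This relabeling maps $\sigma_c$ to $\sigma_{c'}$ and fixes every element of $\tau$. Thus $\Pr_{\sigma_c}[\tau]$ depends only on the restriction $c|_S$.

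It remains to check that $c|_S$ has the same distribution for uniform $c\in\mathcal C$ and for uniform $c\in v+\mathcal C$. This is immediate if $v|_S=0$. If $|S|\le r$, both distributions are uniform on $\mathbb F_Q^S$, by polynomial interpolation. $\square$

### B.4 Proof of Lemma 8

*Proof.* Note that $s=L-\Delta\ge1$ and $\ell=O(L)$. Apply Lemma 3 with $h=\ell$ and with $W$ the union of all the $V_{i,z}$. Put $\xi=3L|W|/N$. Since $2a\ge2\beta$ and $L^3q^\Delta=o(1)$,

$$\xi=O(L^3e^{-2aL})=O(L^3e^{-2a\Delta})\,e^{-2as}\le q^\Delta e^{-2as}.\tag{3}$$

We first discard two events. By Lemma 2, $\Pr[J>3L]=O(e^{-4aL^2})$. By Lemma 3 and (3),

$$\Pr[J\le3L,\ Y\ge s]\le\xi^s\le q^\Delta e^{-2as^2}.$$

Both probabilities are $O(e^{-as^2}q^\Delta)$.

Every touched block accounts for a kept element among the last $\ell$ positions of $\sigma_c$ or for an intruder in $W$. Hence $E_1$ implies $\ell-D+Y\ge r+1$. It remains to consider the $O(L^3)$ possible values $(j,i,y)$ of $(J,D,Y)$ with

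$$i\le j\le3L,\qquad y<s,\qquad \ell-i+y\ge r+1.$$

The last inequality gives $i\le\Delta+y$. For each such value we also have

$$q^{(j-i)(\ell-i)}\le e^{-2as(j-i)}.\tag{4}$$

Indeed, if $\ell=k$, then $i=j$. Otherwise $r\ge(3+2p)s$, so $\ell-i\ge r-s\ge(2+2p)s=2as/\beta$.

Next, $(L-j)^2=(s+\Delta-j)^2\ge s^2+2s(\Delta-j)$. So Lemma 2 gives $\pi_j=O(e^{-as^2}e^{2as(j-\Delta)})$. Together with Lemma 3 and (4), this yields

$$\Pr[J=j,\ D=i,\ Y=y]=O\big(e^{-as^2}\,e^{2as(i-\Delta)}\,\xi^y\big).\tag{5}$$

If $y\ge1$, then by (3) the right side is $O(e^{-as^2}(e^{2as}\xi)^y)=O(e^{-as^2}q^\Delta)$. If $y=0$, then $i\le\Delta$ and it is $O(e^{-as^2})$. Summing proves the bound for $E_1$.

For $E_2$, only the case $y=0$ needs improvement. Block $\ell$ is then touched only if $\sigma_c(k)\in\tau$, so (5) gains a factor $q^i$. Since $i\le\Delta$ and $2as\ge\beta$, we have $e^{2as(i-\Delta)}q^i\le q^\Delta$. $\square$

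### B.5 Proof of Theorem 9

*Proof.* Use the parameters of Lemma 8, and let $t_0=Q^r$. Since $Q=O(\ln n)$ and $r\le(4+2p)s$, we have $t_0\le(\ln n)^{(5+2p)s}$. Every $F_v$ is $\Delta$-separated by Lemma 7, and $\Delta\le L\le k/2$.

For (i), take $v=(0,\dots,0,1)$. Nonzero codewords have weight at least $\Delta\ge2$, so $v\notin\mathcal C$ and $F_v\ne F_0$. By Lemma 7, the two mixtures agree outside $E_2$. Lemmas 5 and 8 give the bound.

For (ii), let $v$ be the evaluation vector of the polynomial $X^r$. A polynomial of degree $r$ has at most $r$ roots. So every member of $F_v$ differs from every member of $F_0$ in at least $\ell-r=\Delta-1$ elements. Since $|\omega\setminus\sigma|$ is a metric on $k$-sets, no output is valid for both families. The mixtures agree outside $E_1$, so the total variation argument in B.1 gives $m\ge1/(3\mathcal M_{F_0}(E_1))$. Lemma 8 finishes the proof. $\square$

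### B.6 Proof of Theorem 10

*Proof.* Constants in this proof may depend on $\epsilon$ and $r$. Take $\ell=\lceil4r/\epsilon\rceil$, $b=\lfloor(1-\epsilon/2)L/\ell\rfloor$, and any $v\notin\mathcal C$. The families $F_0$ and $F_v$ have size $Q^r\le(10r/\epsilon)^r$. Their separation is at least

$$b(\ell-r+1)\ge(1-\epsilon/4)\big((1-\epsilon/2)L-\ell\big)\ge(1-\epsilon)L.$$

Their mixtures agree outside the event $E$ that more than $r$ blocks are touched.

Fix a center in $F_0$. Apply Lemma 3 with $h=b\ell$ and with $W$ the union of the $V_{i,z}$. As before, $E$ implies $h-D+Y\ge r+1$. By Lemma 2, the event $|J-L|>\epsilon L/4$ has probability $\exp(-\Omega(\ln^2n))$.

Let $\zeta=q^{\epsilon L/4}=\Theta(n^{-\epsilon/(8+8p)})$. For each of the $O(L^3)$ remaining values $(j,i,y)$ of $(J,D,Y)$, we have $j-i\ge j-h\ge\epsilon L/4$ and $j|W|/N=O(L^2/n)\le\zeta$. Such a value therefore has probability $O(\zeta^{h-i+y})=O(\zeta^{r+1})$. Hence $\mathcal M_{F_0}(E)=o(\zeta^r)$, and Lemma 5 completes the proof. $\square$

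## C Proofs for Section 5

### C.1 Proof of Lemma 11

*Proof.* (i) Suppose $J=u$ and both $A$ and $P$ consist of the last $u$ positions. Then $H(\tau)=H(\sigma)$. By Lemma 1 and (2), this event has probability at least $\gamma^2\pi_u$. By Lemma 2, this is at least $\varphi$ when $c_0$ is small enough.

(ii) For $x\in H(\sigma)$, the claim follows from (i), since $\psi=O(\varphi)$. Otherwise, condition on $J=u-1$ and require the following independent events.

- The set $A$ consists of the last $u$ positions except that of $x$. This has probability at least $\gamma q^{u-1}$.
- The set $P$ consists of the last $u-1$ positions. This has probability at least $\gamma$.
- The order $\rho$ puts last the kept element that is lowest in $\sigma$. This has probability $Z_{k-u}/Z_{k-u+1}\ge1-q$.

Together they imply $H(\tau)=H(\sigma)$ and $x\in\tau$. The resulting probability is $\Omega(q^u\pi_{u-1})=\Omega(\psi)$.

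(iii) Suppose $y$ is replaced by $x$. Then $x>_\sigma y$, while $y>_\tau x$ whenever $H(\tau)=B$. Exchanging the two labels is a bijection from the lists with head $B$ to those with head $B'$. Apply Lemma 4.

(iv) Let $i=|B\setminus\sigma|$. Every list with head $B$ has $J\le u+i$. Permuting the elements outside $\sigma$ shows that $\binom Ni$ different sets with this property are as likely as $B$. Thus

$$f_\sigma(B)\le g(i):=\Pr\nolimits_\sigma[J\le u+i]\Big/\binom Ni.$$

By Lemma 2, for $0\le i<k-u$,

$$\frac{g(i+1)}{g(i)}\le\Big(1+\frac{\pi_{u+i+1}}{\pi_{u+i}}\Big)\frac{i+1}{N-i}\le\frac{i+1}{N-i}+O\big((i+1)e^{-2a(u+i)}\big)\le\frac{i+1}{N-i}+O(e^{-2au}).$$

The first term is at most $k/(n-2k)\le1/3$, and $u\to\infty$. So $g$ is decreasing.

For $i<d$, we have $i+1\le u$ and $N-i=\Omega(e^{2aL})=\Omega(e^{2au})$. The ratio is then $O(ue^{-2au})\le e^{-au}$. By (1), every $i\ge d$ therefore satisfies $g(i)\le e^{-aud}g(0)\le g(0)/(nt)^2$.

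Finally, since $u\le L$, Lemma 2 gives $g(0)=\sum_{j\le u}\pi_j=O(\varphi)$. $\square$

### C.2 Proof of Lemma 12

*Proof.* If a set were near two distinct centers, they would share at least $k-u-2(d-1)>k-\Delta$ elements. So each set is near at most one center. In particular, the heads of the centers are distinct.

Let $f(B)$ be the probability of head $B$ under $\mathcal M_F$, and put $\lambda=\varphi/t$. By Lemma 11(iv), uniformly in $B$,

$$f(B)=\begin{cases}f_\sigma(B)/t+o(\lambda)&\text{if $B$ is near }\sigma\in F,\\ o(\lambda)&\text{if $B$ is near no center.}\end{cases}\tag{6}$$

We have $\varphi/\psi=\Theta(e^{\beta u+2a(L-u)})$, and the exponent lies between $\beta L$ and $2aL$. Hence

$$n^{\Omega(1)}\le\varphi/\psi\le O(n).\tag{7}$$

In particular, $m\lambda\ge n^{\Omega(1)}$, whereas $\ln(1/\lambda)=O(\ln^2n)$.

Let $\eta=(1-q)/10$. Call $B$ *heavy* if $f(B)\ge\eta\lambda$, and *light* otherwise. There are $O(1/\lambda)$ heavy sets. The light sets can be split into $O(1/\lambda)$ groups, each of total probability at most $2\eta\lambda$. Apply Chernoff bounds to each heavy set and each group. Except with probability $O(1/\lambda)e^{-\Omega(m\lambda)}=\exp(-n^{\Omega(1)})$,

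$$|\hat f(B)-f(B)|\le\eta f(B)\ \text{ for all heavy }B,\qquad \hat f(B)\le4\eta\lambda\ \text{ for all light }B.$$

Assume these bounds. Note that $4\eta<1/2<1-\eta$ and $(1+\eta)q<1-\eta$.

*The head of each center is a peak.* Let $B=H(\sigma)$. By Lemma 11(i), $f(B)\ge\lambda$, so $\hat f(B)\ge(1-\eta)f(B)>\lambda/2$. Any neighbor $B'$ is near $\sigma$, because $d\ge2$. By (6) and Lemma 11(iii), $f(B')\le(q+o(1))f(B)$. Whether $B'$ is heavy or light, it follows that $\hat f(B')<(1-\eta)f(B)\le\hat f(B)$.

*Each peak is the head of a center.* A peak $B$ is heavy. By (6), it is near some $\sigma\in F$, and $f_\sigma(B)/t\ge(1-o(1))f(B)$. If $B\ne H(\sigma)$, Lemma 11(iii) provides a neighbor $B'$ with $f(B')\ge(1-o(1))f(B)/q$. This neighbor is heavy, and

$$\hat f(B')\ge(1-\eta)(1-o(1))f(B)/q>(1+\eta)f(B)\ge\hat f(B).$$

This contradicts the definition of a peak. $\square$

### C.3 Proof of Theorem 13

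*Proof.* Assume the conclusion of Lemma 12. Fix $\sigma\in F$ and a pair $x>_\sigma y$. Define

$$E^+=\{H(\tau)=H(\sigma),\ x>_\tau y\},\qquad E^-=\{H(\tau)=H(\sigma),\ y>_\tau x\}.$$

We claim that $\Pr_\sigma[E^-]\le q\Pr_\sigma[E^+]$. If exactly one of $x,y$ lies in $H(\sigma)$, it is $x$, and $E^-$ is empty. Otherwise, exchanging the two labels preserves the head, and the claim follows from Lemma 4.

Since $x\in\sigma$, Lemma 11(ii) gives $\Pr_\sigma[E^+\cup E^-]=\Omega(\psi)$. Hence $\Pr_\sigma[E^+]=\Omega(\psi)$.

The set $H(\sigma)$ is near no other center. By Lemma 11(iv) and (7), the other components contribute only $O(\varphi/(nt)^2)=o(\psi/t)$ to either event. Therefore

$$\mathcal M_F(E^+)=\Omega(\psi/t),\qquad \mathcal M_F(E^-)\le(q+o(1))\,\mathcal M_F(E^+).$$

Compare both sample counts with $\frac{1+q}2\,m\,\mathcal M_F(E^+)$. By Chernoff bounds, $x$ beats $y$ except with probability $2e^{-\Omega(m\psi/t)}$, which is at most $(nt)^{-6}$ for large $C$. A union bound over at most $tn^2$ triples $(\sigma,x,y)$ leaves failure probability $o(n^{-3})$.

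When all these comparisons are correct, $\sigma(i)$ has exactly $n-i\ge N$ wins, and every element outside $\sigma$ has at most $N-1$. So the output for the peak $H(\sigma)$ is $\sigma$.

For the sample bound, $u\le L$ and $L-u\le s+2d$ give $1/\psi\le q^{-L}e^{a(s+2d+1)^2}$. Only observed heads need to be compared when finding the peaks, so the running time is polynomial in $m$ and $n$. $\square$

### C.4 Proof of Theorem 14

*Proof.* Let $T=\ln t+\frac{\ln n}{2+2p}+as^2$. Use Theorem 6 if $s<1$, and Theorem 9(i) otherwise, where $\beta\Delta=\beta L-\beta s$. In both cases,

$$\ln m^*\ge T-O\big((s+1)\ln\ln n\big).$$

The error is $o(\ln n+s^2)$, because $2s\sqrt{\ln n}\le\ln n+s^2$.

Theorem 13 gives $\ln m^*\le T+O(\ln\ln n+sd+d^2)$. If $\Delta\ge L/2$, then $d=O(\ln(nt)/\ln n)=o(\sqrt{\ln n})$. If $\Delta<L/2$, then $s>L/2$ and $d=O(\sqrt{\ln(nt)})=o(s)$. In both cases the error is $o(\ln n+s^2)$. $\square$

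### C.5 Proof of Corollary 15

*Proof.* If $t\le n^{O(1)}$ and $\Delta\ge L/2$, then $d=O(1)$. Part (i) follows from Theorems 6 and 13. For $t=1$ the separation condition is vacuous, so we may take $\Delta=\lfloor L\rfloor$.

Part (ii) follows from Theorem 10, since $r$ can be any constant.

For (iii), if $s=O(\sqrt{\ln n})$, then Theorem 13 gives a polynomial bound. Otherwise, $s/\sqrt{\ln n}\to\infty$ along a subsequence. Along it, put

$$\Delta'=\max\big(\Delta,\ \lceil L-\ln^{2/3}n\rceil\big),\qquad s'=L-\Delta'.$$

Then $s'/\sqrt{\ln n}\to\infty$, while $(\ln n)^{(5+2p)s'}=n^{o(1)}\le t$. Theorem 9(i) gives $m^*(t,\Delta)\ge m^*(t,\Delta')=n^{\omega(1)}$. $\square$
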